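\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\mancalog}{\textsf{MANCaLog}}

\title{The Price of a Deadline in Multi-Attribute Network Cascades:\\
A Tight Tower Law for Irreversible Tipping Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saving seeds in a cascade costs time. We determine how much, when agents
irreversibly adopt $k$ interacting attributes under tipping rules, as they do
in \mancalog\ programs with persistent facts. The network may be any finite
network, and seeds are weighted by degree. For each set of rules, the infimum
of the seed shares that lead to complete adoption is a computable rational
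number. Our main theorem gives the time needed to come within $\eps$ of this
number. For the worst rules with $k$ attributes it is $\Theta(1/\eps)$ if
$k=1$, $\Theta(1/\eps^2)$ if $k=2$, and $2^{\Theta(1/\eps)}$ if $k=3$, and
every further attribute adds exactly one exponential. The upper bound extends
to arbitrary monotone influence functions on networks of bounded degree. We
draw two consequences. Networks of polynomial growth approach the optimum of
every $k$-attribute tipping program if and only if $k\le2$. Also, there are
monotone rules under which a seed of fixed size takes over arbitrarily large
networks, although the total degree of any such seed must be a tower of $k-2$
exponentials.
\end{abstract}

\section{Introduction and Related Work}

People hear of a product, try it, buy it and recommend it, and each step may
depend on the steps that their neighbors have taken. The classical tipping
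model~\cite{granovetter,schelling} gives each agent a single decision.
Shakarian, Simari and Schroeder introduced the language \mancalog\ to describe
cascades with several attributes and explicit time~\cite{mancalog}. They showed
how to compute the outcome on a given network up to a given horizon, and they
left for future work the questions of which seeds make a cascade large and
which make it fast.

In this paper we find the limits that the rules themselves place on these two
goals, whatever the network. With one attribute, halving the excess of seeds
over the optimum costs, in the worst case, a constant factor in time. We show
that several attributes behave very differently, and we find the worst case for
every number of attributes. Section~\ref{sec:framework} sets up the model,
Section~\ref{sec:main} presents the trade-off between seeds and time, and
Section~\ref{sec:apps} applies it to network structure and to critical mass.

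\medskip\noindent
\emph{Complete proofs are collected in the appendix.}

\subsection{Questions and Results}

Throughout, attributes are never dropped, influence is monotone, and the share
of a set of agents is its fraction of the total degree. Constants may depend on
the number $k$ of attributes. Put
\[
D_1(x)=x,\qquad D_2(x)=x^2,\qquad D_3(x)=2^x,\qquad
D_{k+1}(x)=2^{D_k(x)}\quad(k\ge3).
\]

\noindent\textbf{1. How much time is enough?}
For every tipping program there is a constant $C$ such that, on a suitable
network, a seed share within $\eps$ of the optimum gives complete adoption in
$D_k(C/\eps)$ steps (Theorem~\ref{thm:main}). More generally, take any monotone
rules and any cascade on a network of bounded degree. Its outcome can be
reproduced in that time on a cover of the network, with an $\eps$ share of
extra seeds (Theorem~\ref{thm:speedup}).

\smallskip\noindent\textbf{2. How much time is necessary?}
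For each $k$ there is a tipping program whose optimal share is $0$, but for
which share $\eps$ requires $D_k(c/\eps)$ steps on every finite network
(Theorem~\ref{thm:main}). The two bounds differ only in the constant at the top
of the tower.

\smallskip\noindent\textbf{3. Which networks are best?}
For tipping programs with one or two attributes, networks of polynomial growth
approach the optimum. With three attributes, exponentially growing
neighborhoods can be necessary, even without a deadline
(Theorem~\ref{thm:growth}).

\smallskip\noindent\textbf{4. How large can a critical mass be?}
For $k\ge3$ and large $q$, there are monotone rules under which a bounded seed
takes over arbitrarily large networks of degree $q+O(1)$, and the least total
degree of such a seed is $D_k(\Theta(q))$ (Theorem~\ref{thm:mass}).

\subsection{Related Work}

Morris~\cite{morris} asked which rules allow contagion on some network. For one
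attribute he showed that the contagion threshold is at most $1/2$, and that it
is nearly attained on sufficiently uniform networks with slowly growing
neighborhoods. Contagion with three or more actions is studied
in~\cite{immorlica,oyama}. Trade-offs between seeds and time have been studied
for one attribute on given or random
networks~\cite{cicalese,flocchini,guggiola}. We know of no earlier bound on this
trade-off for general rules with several attributes. Table~\ref{tab} summarizes
what changes as $k$ grows.

Our \emph{plans}, and the linear program that optimizes over them, are a
multi-attribute network version of the sequential obedience condition of
Morris, Oyama and Takahashi for games with two actions~\cite{mot}. Their
construction, which adds a common random offset to the players' ranks, is the
idea behind our upper bound for $k=1$. Polyhedral descriptions of
rationalizable outcomes with more actions are studied by Gossner and
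Veiel~\cite{gossner}. The linear program is a tool here. Our contribution is
the rate at which its value can be approached.

The closest technical work is that of Gravin, Sun and Tang on online
algorithms~\cite{gravin}. They construct random sets of integers whose subsets
of equal size are almost identically distributed, and they show that the range
must be a tower. Our step from $k-1$ to $k$ in the upper bound adapts their
device of exponentiating one random tuple to obtain the gaps of the next. Used
directly, their theorem would give a tower of height about $2k$. Their lower
bound does not apply, since a cascade imposes only inequalities between the
adoption times of two neighbors. Indeed, for $k$ visible numbers their bound
has $k-1$ exponentials, while the answer here has $k-2$. Our lower bound uses
the highest differing bit of two integers, as in the Erd\H{o}s--Hajnal
stepping-up lemma~\cite{ehr} and in Cole--Vishkin color reduction~\cite{cole}.
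Iterated logarithms also describe the chromatic numbers of graphs defined by a
single interleaving pattern~\cite{avart}.

\begin{table}[t]
\centering
\caption{Coming within $\eps$ of the optimal seed share of a tipping program.}
\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Attributes & Worst-case time & Polynomial growth suffices & Source\\
\hline\hline
$1$ & $\Theta(1/\eps)$ & Always & in essence \cite{morris,mot}\\ \hline
$2$ & $\Theta(1/\eps^2)$ & Always & this paper\\ \hline
$3$ & $2^{\Theta(1/\eps)}$ & Not always & this paper\\ \hline
$k\ge4$ & $D_k(\Theta(1/\eps))$ & Not always & this paper\\ \hline
\end{tabular}
\end{table}

\section{Framework}
\label{sec:framework}

\subsection{Syntax and Semantics}

We write $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. The \emph{attributes} are the
elements of $[k]$, and a \emph{state} is a subset of $[k]$.

\begin{definition}[Network]
A \textbf{network} is a finite nonempty simple graph $G=(V,E)$ without isolated
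vertices. Each vertex, or \emph{agent}, has a color from a fixed finite set.
Each edge, or \emph{tie}, has a direction and a label from a fixed finite set.
The \emph{kind} of a tie, as seen from one endpoint, consists of its label and
of whether it enters or leaves that endpoint.
\end{definition}

Influence may pass along a tie in either direction. Suppose that every agent
has a state. The \emph{view} of $v$ consists of its color, its state, and the
multiset of triples (kind of tie, color, state) of its neighbors.

\begin{definition}[Program and Cascade]
A \textbf{program} $P$ maps views to subsets of $[k]$ and is \emph{monotone}:
enlarging a state in a view never shrinks the value. Given a \emph{seeding}
$S_0:V\to2^{[k]}$, the \textbf{cascade} is
\[
S_{t+1}(v)=S_t(v)\cup P(\text{view of $v$ under $S_t$}).
\]
Its limit is the \emph{outcome}.
\end{definition}

\begin{definition}[Tipping Program]
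A \emph{tipping condition} declares a neighbor \emph{eligible} according to its
color and kind of tie. An eligible neighbor \emph{qualifies} if its color lies
in a given set and it holds a given set of attributes. With $x$ qualifying and
$y$ eligible neighbors, the condition holds if $x\ge\theta y$, where
$\theta\in[0,1]$ is a given rational. (In particular, it holds if $y=0$.) A
\emph{rule} says that an agent of a given color, holding a given set of
attributes, adopts a given attribute when each of finitely many tipping
conditions holds. A \textbf{tipping program} is a program given by finitely
many rules.
\end{definition}

These definitions describe \mancalog\ with persistent facts. Take a consistent
\mancalog\ program whose facts hold over the whole horizon and whose rules have
delay $1$. Record the facts in the colors and labels. Take as attributes the
fluent atoms that occur in neighbor criteria, and any others that we wish to
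query. The second axiom on influence functions in~\cite{mancalog} gives
monotonicity, so the attributes satisfied in the minimal model at successive
times form a cascade. Delays between $1$ and a constant change the duration by
at most that constant factor.

Conversely, the programs in our lower bounds can be written in \mancalog. Each
condition becomes a rule that sets an auxiliary label, and an integrity
constraint takes the conjunction. No neighbor reads the auxiliary labels, so
they do not count as attributes.

\subsection{Seeds and Deadlines}

The \emph{share} of $X\subseteq V$ is $\sum_{v\in X}\deg(v)/(2|E|)$. Weighting
by degree prevents a hub adjacent to everybody from counting as a negligible
seed. On regular networks the share is $|X|/|V|$.

\begin{definition}[Optimal Share and Required Time]
A set $X$ is \textbf{complete by time $T$} if the cascade that starts with
state $[k]$ on $X$ and $\emptyset$ elsewhere has $S_T(v)=[k]$ for all $v$. It
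is \emph{complete} if this holds for some $T$. Let $\sigma_P$ be the infimum of
the shares of complete sets, over all networks. For $\eps>0$, let $T_P(\eps)$
be the least $T$ such that, in some network, a set of share at most
$\sigma_P+\eps$ is complete by time $T$.
\end{definition}

\begin{example}
\label{ex:majority}
Let $k=1$, and let an agent adopt when at least half of its neighbors have. The
number of ties between adopters and other agents never increases, and the total
degree of the agents adopting in one step is at most twice that number. So
completion by time $T\ge1$ needs share at least $1/(2T+1)$. One seed on a cycle
of length $2T+1$ attains this. Hence $\sigma_P=0$ and
$T_P(\eps)=\Theta(1/\eps)$.\hfill$\blacksquare$
\end{example}

\subsection{Plans and Covers}

A \emph{$k$-shuffle} is a word with $k$ letters $\mathsf a$ and $k$ letters
$\mathsf b$. It describes how the $k$ steps of one agent interleave with those
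of another. A plan fixes a shuffle on each tie, without requiring that the
shuffles fit into one global order.

\begin{definition}[Plan]
A \textbf{plan} for $P$ on a network gives each agent $v$ a chain of states
$S^0(v)\subseteq\dots\subseteq S^k(v)$, in which each of the $k$ steps adds at
most one attribute. It gives each tie $vw$ a shuffle of the steps of $v$ and
$w$. Let $e(v,j,w)$ be the number of steps of $w$ that precede step $j$ of $v$
in this shuffle. We require the following.
\begin{enumerate}
\item If step $j$ of $v$ adds an attribute, then $P$ produces that attribute on
the view in which $v$ has state $S^{j-1}(v)$ and each neighbor $w$ has state
$S^{e(v,j,w)}(w)$.
\item On the view of $v$ under $S^k$, the program produces a subset of $S^k(v)$.
\end{enumerate}
The plan is \emph{complete} if $S^k(v)=[k]$ and $S^0(v)\in\{\emptyset,[k]\}$
for all $v$. Its \emph{seeds} are then the agents with $S^0(v)=[k]$.
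\end{definition}

Every cascade yields a plan in which $S^0$ is the seeding and $S^k$ is the
outcome. To obtain it, list all adoptions by time, order simultaneous ones
arbitrarily, and append idle steps until every agent has $k$ steps. Condition~1
follows from monotonicity. Not every plan arises in this way.

\begin{example}
In Example~\ref{ex:majority}, take a cycle with no seeds and let each agent
move after its left neighbor. This is a complete plan, although no agent can
move first.\hfill$\blacksquare$
\end{example}

\begin{definition}[Cover]
Let $\Omega$ be a finite nonempty set. A \textbf{cover} of $G$ has agents
$V\times\Omega$. Each tie $vw$ is replaced by a perfect matching between the
\emph{fibers} $\{v\}\times\Omega$ and $\{w\}\times\Omega$. Colors, labels and
directions are inherited. The \emph{lift} of an assignment of states gives
$(v,\omega)$ the state of $v$.
\end{definition}

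\section{The Trade-off between Seeds and Time}
\label{sec:main}

We now introduce the object that turns plans into cascades. Let $a$ and $b$ be
strictly increasing $k$-tuples of integers. In a shuffle $\pi$, replace the
$j$th $\mathsf a$ by $a_j$ and the $j$th $\mathsf b$ by $b_j$. The pair $(a,b)$
\emph{realizes} $\pi$ if the resulting sequence is strictly increasing. It
\emph{weakly realizes} $\pi$ if the sequence is nondecreasing.

\begin{definition}[Clock]
A \textbf{$(k,\delta)$-clock of length $N$} is a finite nonempty set $\Omega$
with a map $\tau$ from $\Omega$ to strictly increasing $k$-tuples in $[N]$,
with the following property. For every $k$-shuffle $\pi$ there is a permutation
$\varphi$ of $\Omega$ such that $(\tau(\omega),\tau(\varphi\omega))$ realizes
$\pi$ for all but at most $\delta|\Omega|$ points $\omega$. We call $\delta$
the \emph{error}.
\end{definition}

Thus a clock is one population of timetables that can be matched with itself,
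almost perfectly, in every prescribed order.

\begin{lemma}
\label{lem:lift}
Suppose that we have a plan on a network of maximum degree at most $d$, and a
$(k,\delta)$-clock $\Omega$ of length $N$. Then there are a cover with fiber
$\Omega$ and a set $Z$, containing at most a $d\delta$ fraction of each fiber,
with the following property. The cascade seeded with the lift of $S^k$ on $Z$
and the lift of $S^0$ elsewhere equals the lift of $S^k$ from time $N$ on.
\end{lemma}

The next theorem is the combinatorial core of the paper.

\begin{theorem}
\label{thm:clock}
For each $k\ge1$ there are $c,C,\delta_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For $0<\delta\le1$ there is a $(k,\delta)$-clock of length at most
$D_k(C/\delta)$. If $k\ge3$, it also has at most $D_k(C/\delta)$ points.
\item[(b)] For $0<\delta\le\delta_0$, every $(k,\delta)$-clock has length at
least $D_k(c/\delta)$.
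\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
For (a) we use a random point if $k=1$, an interval of random position and
length if $k=2$, and a perturbed arithmetic progression of random position and
scale if $k=3$. Each further attribute is obtained by exponentiating the
previous clock. For (b) we measure each gap of a timetable by the highest bit
in which its ends differ. Suitable shuffles force these measurements to be
monotone along most timetables. They then form a weaker kind of clock, with one
attribute fewer and logarithmic length, and the argument can be repeated.
\end{proof}

Apply Lemma~\ref{lem:lift} to the plan of a cascade, using a clock of error
$\eps/d$. This proves the following result, whose time bound depends neither on
the rules nor on the size of the network.

\begin{theorem}[Speed-up]
\label{thm:speedup}
For all $k$ and $d$ there is a constant $C$ with the following property. Take
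any program with $k$ attributes, any cascade on a network $G$ of maximum degree
at most $d$, and $0<\eps\le1$. Then some cover of $G$ has a cascade that stops
by time $D_k(C/\eps)$ and whose outcome is the lift of the original outcome.
Its seeding differs from the lift of the original seeding on at most an $\eps$
fraction of each fiber.
\end{theorem}

For tipping programs no bound on the degree is needed, because a single plan is
optimal.

\begin{lemma}
\label{lem:lp}
For every tipping program, some complete plan has the least seed share among
all complete plans on all networks. This share is the value of a rational
linear program that can be computed from the rules.
\end{lemma}

For the lower bound we use a program that demands every shuffle.

\begin{definition}[The Program $P_k$]
Let $\pi_1,\dots,\pi_m$ be the $k$-shuffles that begin with $\mathsf a$, and
let $d_k=2m=\binom{2k}{k}$. The colors are the residues modulo $2m+1$. To the
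pair of colors $\gamma$ and $\gamma+i$, where $i\in[m]$, assign $\pi_i$, with
$\gamma$ as $\mathsf a$ and $\gamma+i$ as $\mathsf b$. Every pair of distinct
colors receives exactly one shuffle. Let $e(\gamma,j,\gamma')$ be the number of
letters of $\gamma'$ before the $j$th letter of $\gamma$ in it. The program
$P_k$ has the following rule for each color $\gamma$ and attribute $j$.
\begin{quote}
An agent of color $\gamma$ adopts $j$ when, for every $\gamma'\ne\gamma$, at
least a $1/d_k$ fraction of all its neighbors have color $\gamma'$ and hold the
attributes $1,\dots,e(\gamma,j,\gamma')$.
\end{quote}
\end{definition}

This is a tipping program, and it ignores the labels and directions of ties.

\begin{example}
For $k=2$, read the attributes as ``tries'' and ``buys''. In $\mathsf{aabb}$,
the second agent tries only after the first has bought. In $\mathsf{abab}$, the
two advance in turn. In $\mathsf{abba}$, the first agent tries first but buys
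only after the second has bought. An agent who adopts under $P_2$ has equally
many ties on each side of each of these three
relationships.\hfill$\blacksquare$
\end{example}

\begin{lemma}
\label{lem:extract}
Let $0<\eps\le1/2$. Suppose that, in some network, a set of share at most
$\eps$ is complete by time $T$ for $P_k$. Then there is a
$(k,2d_k\eps)$-clock of length $kT$.
\end{lemma}

We can now state the main result.

\begin{theorem}[The Price of a Deadline]
\label{thm:main}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] For every tipping program $P$ with $k$ attributes, $\sigma_P$ is
rational and computable. There is $C=C(P)$ such that
$T_P(\eps)\le D_k(C/\eps)$ for $0<\eps\le1$.
\item[(b)] The same time bound holds for every program with $k$ attributes if
$\sigma_P$ and $T_P$ are defined over networks of maximum degree at most $d$.
Here $C$ depends only on $k$ and $d$.
\item[(c)] We have $\sigma_{P_k}=0$, and there is $c=c(k)>0$ such that
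$T_{P_k}(\eps)\ge D_k(c/\eps)$ for all sufficiently small $\eps$. For such
$\eps$, every network with a complete set of share at most $\eps$ for $P_k$ has
at least $D_k(c/\eps)$ agents.
\end{enumerate}
\end{theorem}

Equivalently, a deadline $T$ costs an additional seed share whose worst-case
order is $1/T$ for one attribute, $1/\sqrt T$ for two, $1/\log T$ for three,
$1/\log\log T$ for four, and so on. Thus computing minimal models up to a
horizon, even on all networks, may approach $\sigma_P$ only at the rate of an
iterated logarithm.

\section{Applications}
\label{sec:apps}

\noindent\textbf{Which networks favor contagion.}
With one attribute, slowly growing neighborhoods favor contagion~\cite{morris}.
The next theorem shows that such networks remain sufficient for two attributes,
but not for three.

\begin{theorem}
\label{thm:growth}
\begin{enumerate}
\item[(a)] Let $P$ be a tipping program with $k\le2$. The bound of
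Theorem~\ref{thm:main}(a) is achieved on networks in which every ball of radius
$r\ge1$ has at most $C'r^6$ agents, where $C'$ depends only on $P$.
\item[(b)] Let $k\ge3$, and let $G$ have a complete set of share at most
$\eps\le1/2$ for $P_k$. For every integer $r$ with $1\le r\le1/(4d_k\eps)$,
some ball of radius $r$ in $G$ has at least $2^{r-1}$ agents.
\end{enumerate}
\end{theorem}

Consider any family of networks with a common subexponential bound on the sizes
of balls, such as lattices of fixed dimension and interaction range. On this
family, the seed share that $P_3$ needs is bounded away from zero, although
$\sigma_{P_3}=0$.

\medskip\noindent\textbf{Critical mass.}
A critical mass~\cite{schelling} is a seed large enough for a cascade to
sustain itself. The tower appears here as well, with no deadline and no
requirement of near-optimality.

\begin{theorem}
\label{thm:mass}
For each $k\ge3$ there are $c,C>0$ such that, for every sufficiently large
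integer $q$, some program with $k$ attributes has both of the following
properties.
\begin{enumerate}
\item[(a)] There are arbitrarily large networks of maximum degree at most
$d_k+q$ that have a complete set of total degree at most $D_k(Cq)$.
\item[(b)] In every network, if the seeds have total degree $z$ with
$1\le z<D_k(cq)$, then at most $(q+6)z$ agents ever hold an attribute.
\end{enumerate}
\end{theorem}

This program uses influence functions that test the exact number of ties of a
given kind. \mancalog\ permits these, but they are not tipping conditions.

\section{Conclusion}

We have determined, for every number of attributes, the worst-case time that
irreversible tipping cascades need to approach their optimal seed share. The
answer is linear for one attribute, quadratic for two, and a tower of $k-2$
exponentials for $k\ge3$. Three attributes are also the point at which networks
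of polynomial growth cease to suffice. Two problems remain open. The first is
to compute the rate for a given program, rather than for the worst one. The
second is to treat cascades in which agents may drop and regain attributes
without limit, to which our plans do not apply.

\section{Appendix}

Two remarks are used throughout. First, a partial injection of a finite set
into itself extends to a permutation. So, to verify the clock property, it is
enough to define $\varphi$ injectively on the points where it succeeds. Second,
if $\varphi$ serves a shuffle, then $\varphi^{-1}$ serves the shuffle with
$\mathsf a$ and $\mathsf b$ exchanged, with the same error. So it is enough to
treat shuffles that begin with $\mathsf a$.

\subsection{Proof of Lemma~\ref{lem:lift}}

For each tie $vw$, name the endpoints so that $v$ has the first step. Write the
shuffle with $v$ as $\mathsf a$, and let $\varphi$ be its permutation. Join
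$(v,\omega)$ to $(w,\varphi\omega)$ for every $\omega$. Call this new tie
\emph{faulty} if $(\tau(\omega),\tau(\varphi\omega))$ does not realize the
shuffle. Let $Z$ be the set of endpoints of faulty ties. It contains at most a
$d\delta$ fraction of each fiber.

We claim that $(v,\omega)$ holds $S^j(v)$ at time $t=\tau_j(\omega)$, and we
argue by induction on $t$. Agents in $Z$ hold it from the start, so let
$(v,\omega)\notin Z$. At time $t-1$ this agent holds $S^{j-1}(v)$. Let
$(w,\omega')$ be a neighbor, and put $e=e(v,j,w)$. The tie between them is not
faulty, so either $e=0$ or $\tau_e(\omega')<t$. In both cases the neighbor
holds $S^e(w)$ at time $t-1$. Condition~1 of the plan and monotonicity give the
claim.

Hence all agents hold the lift of $S^k$ at time $N$. The seeding is contained
in this lift. By condition~2 and monotonicity, the cascade never exceeds
it.\qed

\subsection{Proof of Theorem~\ref{thm:clock}(a)}

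For each integer $L\ge3$ we construct a clock with error $O(1/L)$ and length
$D_k(O(L))$. For $k\ge3$, the number of points will satisfy the same bound.
Taking $L$ of order $1/\delta$ then proves the statement. Each map below is
used only at the points where its value lies in $\Omega$.

\paragraph{One attribute.}
Take $\Omega=[L]$, $\tau(x)=x$ and $\varphi(x)=x+1$.

\paragraph{Two attributes.}
Take $\Omega=[L^2]\times[L]$ and $\tau(x,\ell)=(x,\,x+\ell+1)$. The three
shuffles that begin with $\mathsf a$ are realized by sending $(x,\ell)$ to
\[
\mathsf{aabb}:\ (x+\ell+2,\ \ell),\qquad
\mathsf{abab}:\ (x+1,\ \ell),\qquad
\mathsf{abba}:\ (x+1,\ \ell-2).
\]
Each map is injective and leaves $\Omega$ on an $O(1/L)$ fraction of the
points. The length is $L^2+L+1$.

\paragraph{Three attributes.}
We first realize the shuffles weakly. Take $\Omega=[L2^L]\times[L]$ and
\[
\tau(x,\ell)=(x,\ x+2^\ell,\ x+2^{\ell+1}).
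\]
Measured from $x$ in units of $2^{\ell-1}$, this tuple is $a=(0,2,4)$. The ten
shuffles that begin with $\mathsf a$ are weakly realized by the following
choices of $b$, in the same units.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Shuffles & $b$ & $\varphi(x,\ell)$\\ \hline\hline
$\mathsf{aaabbb}$ & $(4,6,8)$ & $(x+2^{\ell+1},\ell)$\\ \hline
$\mathsf{aababb}$, $\mathsf{aabbab}$, $\mathsf{abaabb}$
 & $(2,4,6)$ & $(x+2^{\ell},\ell)$\\ \hline
$\mathsf{ababab}$, $\mathsf{ababba}$, $\mathsf{abbaab}$, $\mathsf{abbaba}$
 & $(0,2,4)$ & $(x,\ell)$\\ \hline
$\mathsf{abbbaa}$ & $(0,1,2)$ & $(x,\ell-1)$\\ \hline
$\mathsf{aabbba}$ & $(2,3,4)$ & $(x+2^{\ell},\ell-1)$\\ \hline
\end{tabular}
\end{center}
Each map is injective and leaves $\Omega$ on at most a $3/L$ fraction of the
points.

To make the inequalities strict, put $\Omega'=\Omega\times[L]^3$ and
$\tau'_j(\omega,u)=L\tau_j(\omega)+u_j$. This preserves every strict inequality
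between entries. Suppose that $(a,b)=(\tau(\omega),\tau(\varphi\omega))$ weakly
realizes $\pi$. The equalities $a_i=b_j$ form a partial matching of the
indices. Extend it to a bijection $j\mapsto i(j)$ of $[3]$, depending only on
$\omega$ and $\pi$. Put $u'_j=u_{i(j)}+1$ if the $j$th $\mathsf b$ follows the
$i(j)$th $\mathsf a$ in $\pi$, and $u'_j=u_{i(j)}-1$ otherwise. The map
$(\omega,u)\mapsto(\varphi\omega,u')$ is injective and realizes $\pi$. The
error increases by at most $3/L$. The length and the number of points are
$2^{O(L)}$.

\paragraph{From $k-1$ to $k$.}
Let $(\Omega,\tau)$ be a $(k-1,\delta)$-clock of length $N$. Put
$\Omega'=[L4^N]\times\Omega$ and
\[
\tau'(x,\omega)=\bigl(x,\ x+4^{\tau_1(\omega)},\ \dots,\
x+4^{\tau_{k-1}(\omega)}\bigr).
\]
A $k$-shuffle that begins with $\mathsf a$ has the form
$\pi=\mathsf a^{i+1}\mathsf b\,\rho$ with $0\le i\le k-1$. Let $\varphi$ serve
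the $(k-1)$-shuffle $\mathsf a^i\rho$, and suppose that
$(a,b)=(\tau(\omega),\tau(\varphi\omega))$ realizes it. Put $o=1$ if $i=0$, and
$o=4^{a_i}+1$ otherwise. Send $(x,\omega)$ to $(x+o,\varphi\omega)$. This map
is injective, because $o$ depends only on $\omega$.

Measured from $x$, the two new tuples are
\[
(0,\ 4^{a_1},\dots,4^{a_{k-1}})\qquad\text{and}\qquad
(o,\ o+4^{b_1},\dots,o+4^{b_{k-1}}).
\]
The first $i+1$ entries of the first tuple are less than $o$, and the others
are greater. If $i\ge1$ then $a_i<b_1$, so $o<4^{b_1}$ in all cases. It follows
that $4^{b_j}<o+4^{b_j}<4^{b_j+1}$. Therefore $o+4^{b_j}$ compares with
$4^{a_l}$ as $b_j$ compares with $a_l$, and $\pi$ is realized. The new error is
at most $\delta+2/L$.

If $L$, $N$ and $|\Omega|$ are at most $R$, then the new length $(L+1)4^N$ and
$|\Omega'|$ are at most $2^{4R}$. We have $4D_j(y)\le D_j(y+2)$ for $j\ge3$ and
$y\ge0$. Induction from $k=3$ therefore gives the bound $D_k(O(L))$.\qed

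\subsection{Proof of Theorem~\ref{thm:clock}(b)}

Write $\mu(A)=|A|/|\Omega|$ for $A\subseteq\Omega$.

\paragraph{One and two attributes.}
Suppose that a function $f$ on $\Omega$ strictly increases along every
successful step $\omega\mapsto\varphi\omega$, or strictly decreases along every
such step. Then every cycle of $\varphi$ contains a failed step. Deleting the
failed steps splits $\Omega$ into at most $\delta|\Omega|$ paths. In
particular, $f$ takes each value on a set of measure at most $\delta$.

For $k=1$, take the shuffle $\mathsf{ab}$ and $f=\tau_1$. This gives
$N\ge1/\delta$.

For $k=2$, let $\lambda=\tau_2-\tau_1$. It strictly decreases along
$\mathsf{abba}$, so each of its values has measure at most $\delta$. Hence
$\lambda\ge1/(2\delta)$ on at least half of $\Omega$, and
$\sum_\omega\lambda(\omega)\ge|\Omega|/(4\delta)$. Along each path for
$\mathsf{aabb}$, the intervals $[\tau_1,\tau_2]$ are disjoint. Hence
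$\sum_\omega\lambda(\omega)\le\delta|\Omega|N$. Together these give
$N\ge1/(4\delta^2)$.

\paragraph{Rough clocks.}
For $k\ge3$ we need a weaker notion that is preserved by the induction. Call a
$k$-shuffle \emph{admissible} if the shuffle and its reversal each begin with a
word of the form $\mathsf a^i\mathsf{bb}$ or $\mathsf b^i\mathsf{aa}$, where
$1\le i<k$. This class is closed under reversal and under exchange of the
letters. A \emph{rough clock} is defined like a clock, except that only
admissible shuffles must be served, and they need only be weakly realized. Its
tuples are still strictly increasing. Every clock is a rough clock.

For a rough clock of length $N$, put $n=\lceil\log_2N\rceil$. Subtract $1$ from
all entries, so that they lie in $\{0,\dots,2^n-1\}$. For distinct $x,y$ in
this range, let $\Delta(x,y)\in[n]$ be the least $j$ with
$\lfloor x/2^j\rfloor=\lfloor y/2^j\rfloor$. We use two facts.
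\begin{enumerate}
\item[(F1)] If $x\le x'<y'\le y$, then $\Delta(x',y')\le\Delta(x,y)$.
\item[(F2)] If $x_0<\dots<x_r$, then exactly one of the numbers
$\Delta(x_{j-1},x_j)$ equals $\Delta(x_0,x_r)$, and the others are smaller.
\end{enumerate}
The first holds because dyadic blocks are intervals. For the second, $x_0$ and
$x_r$ lie in different halves of the smallest dyadic block containing both, and
exactly one consecutive pair crosses between the halves.

\medskip\noindent\textbf{Claim 1.}
\emph{A rough $(3,\delta)$-clock of length $N$ has
$\lceil\log_2N\rceil\ge1/(4\delta)$.}

\smallskip
Let $f(\omega)=\Delta(\tau_1(\omega),\tau_3(\omega))$. Let $\varphi_1$ and
$\varphi_2$ serve the admissible shuffles $\mathsf{abbbaa}$ and
$\mathsf{aabbba}$. Suppose that both succeed at $\omega$, and put
$a=\tau(\omega)$. By (F1) and (F2),
\[
f(\varphi_1\omega)+f(\varphi_2\omega)\le\Delta(a_1,a_2)+\Delta(a_2,a_3)
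\le2f(\omega)-1 .
\]
The remaining points have measure $\eta\le2\delta$, and on them
$f\circ\varphi_1+f\circ\varphi_2-2f$ is at most $2n-2$. This function has mean
zero, since $\varphi_1$ and $\varphi_2$ are permutations. Thus
$0\le-(1-\eta)+\eta(2n-2)$, which gives $1\le4\delta n$. This proves Claim~1.

\medskip\noindent\textbf{Claim 2.}
\emph{Let $k\ge3$ and $\delta\le1/(8k)$. If there is a rough
$(k+1,\delta)$-clock of length $N$, then there is a rough $(k,8k\delta)$-clock
of length $\lceil\log_2N\rceil$.}

\smallskip
Index the tuples as $a_0<\dots<a_k$, and define their \emph{gaps}
$g_j(a)=\Delta(a_{j-1},a_j)$ for $j\in[k]$. By (F2), consecutive gaps differ
and the largest gap is unique. Define the following subsets of $\Omega$ in
terms of the gaps of $\tau(\omega)$:
\[
U=\{g_k\text{ is largest}\},\qquad U'=\{g_1\text{ is largest}\},\qquad
A_j=\{g_j<g_{j+1}\},\qquad I=\bigcap_{j=1}^{k-1}A_j .
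\]
Replacing every entry $x$ by $2^n-1-x$ and reversing the tuples gives another
rough clock. This operation preserves $\Delta$ and exchanges $U$ with $U'$. So
we may assume that $\mu(U)\ge\mu(U')$. In each step below, $\varphi$ serves the
shuffle under discussion, and $(a,b)=(\tau(\omega),\tau(\varphi\omega))$ is a
pair that weakly realizes it.

\smallskip\noindent\emph{Step 1: the largest gap is usually at an end.}
Consider the admissible shuffle
$\mathsf a\,\mathsf b^k\,\mathsf a^k\,\mathsf b$. Here $b_0,\dots,b_{k-1}$ lie
in $[a_0,a_1]$, and $b_k\ge a_k$. If $\omega\in A_1$, then for $l<k$ we have
\[
g_l(b)\le g_1(a)<g_2(a)\le g_k(b),
\]
so $\varphi\omega\in U$. Hence $\mu(U)\ge\mu(A_1)-\delta$.

Next consider the admissible shuffle
$\mathsf b\,\mathsf{aa}\,\mathsf b^k\,\mathsf a^{k-1}$. Here $b_0\le a_0$, and
$b_1,\dots,b_k$ lie in $[a_1,a_2]$. If $\omega\notin A_1$, then for $l>1$ we
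have
\[
g_l(b)\le g_2(a)<g_1(a)\le g_1(b),
\]
so $\varphi\omega\in U'$. Hence $\mu(U')\ge1-\mu(A_1)-\delta$. Since $U'$ is
disjoint from both $U$ and $A_1$, we obtain
\begin{equation}
\label{eq:ends}
\mu(U\cup U')\ge1-2\delta,\qquad \mu(U)\ge\tfrac12-\delta,\qquad
\mu(U\setminus A_1)\le\delta .
\end{equation}

\noindent\emph{Step 2: on most of $U$, the gaps increase.}
Let $2\le j\le k-2$, which requires $k\ge4$. Consider the admissible shuffle
\[
\mathsf a\ \mathsf b^{j+1}\ \mathsf{aa}\ \mathsf b^{k-1-j}\
\mathsf a^{k-2}\ \mathsf b .
\]
Here $b_0,\dots,b_j$ lie in $[a_0,a_1]$, the entries $b_{j+1},\dots,b_{k-1}$
lie in $[a_2,a_3]$, and $b_k\ge a_k$. If $\omega\in U\cap A_1$, then
\[
g_j(b)\le g_1(a)<g_2(a)\le g_{j+1}(b),
\qquad
g_l(b)\le\Delta(a_0,a_3)<g_k(a)\le g_k(b)\quad(l<k).
\]
So $\varphi\omega\in U\cap A_j$. With~\eqref{eq:ends}, this gives
$\mu(U\setminus A_j)\le2\delta$. Also $U\subseteq A_{k-1}$. Summing over $j$,
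we find $\mu(U\setminus I)\le\delta+2(k-3)\delta$, which is valid for $k=3$ as
well. Therefore
\begin{equation}
\label{eq:monotone}
\mu(I)\ge\tfrac12-(2k-4)\delta\ge\tfrac14,\qquad
\mu\bigl(\Omega\setminus(I\cup U')\bigr)\le(2k-3)\delta .
\end{equation}

\noindent\emph{Step 3: the gaps form a rough clock on $I$.}
Give each point of $I$ its tuple of gaps. This is a strictly increasing
$k$-tuple in $[n]$. By (F2), a tuple $a$ with increasing gaps satisfies
$g_j(a)=\Delta(a_0,a_j)$.

Let $\pi$ be an admissible $k$-shuffle. We may assume that it begins with
$\mathsf a^i\mathsf{bb}$, where $1\le i<k$. The $(k+1)$-shuffle
$\mathsf{ba}\,\pi$ is admissible: it begins with $\mathsf{baa}$, and its
reversal begins with the reversal of $\pi$. Let $\varphi$ serve it. A
successful pair satisfies
\[
b_0\le a_0<\dots<a_i\le b_1<b_2\le a_{i+1}.
\]
If $\varphi\omega\in I$, then
\[
g_1(a)\le g_1(b)<g_2(b)\le g_{i+1}(a),
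\]
and so $\omega\notin U'$. By~\eqref{eq:monotone}, all points of $I$, except for
a set of measure at most $\delta+(2k-3)\delta$, are therefore images of
successful points of $I$. The exceptions form at most an $8k\delta$ fraction of
$I$.

It remains to check that the gaps weakly realize $\pi$ when $\omega$ is
successful and both $\omega$ and $\varphi\omega$ lie in $I$. Let $j,l\in[k]$.
\begin{itemize}
\item Suppose that the $l$th $\mathsf a$ precedes the $j$th $\mathsf b$ in
$\pi$. Then $b_0\le a_{l-1}<a_l\le b_j$, so
$g_l(a)\le\Delta(b_0,b_j)=g_j(b)$.
\item Suppose that the $j$th $\mathsf b$ precedes the $l$th $\mathsf a$, and
$j\ge2$. Then $a_0\le b_{j-1}<b_j\le a_l$, so
$g_j(b)\le\Delta(a_0,a_l)=g_l(a)$.
\item Suppose that the first $\mathsf b$ precedes the $l$th $\mathsf a$. Then
so does the second, because the two are adjacent in $\pi$. Hence
$g_1(b)<g_2(b)\le g_l(a)$.
\end{itemize}
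This proves Claim~2.

\paragraph{Conclusion for $k\ge3$.}
Put $K=(8k)^{k-3}$ and suppose that $\delta\le1/(8kK)$. Starting from a
$(k,\delta)$-clock of length $N$, apply Claim~2 a total of $k-3$ times. The
result is a rough $(3,K\delta)$-clock. By Claim~1, applying
$x\mapsto\lceil\log_2x\rceil$ to $N$ a total of $k-2$ times leaves at least
$1/(4K\delta)$. If $N\le D_k(y)$ for a positive integer $y$, the same
operations leave at most $y$. So $N>D_k(y)$ for every positive integer
$y<1/(4K\delta)$. Since $1/(8K\delta)\ge1$, one such integer is
$\lceil1/(8K\delta)\rceil$. The statement follows with $c=1/(8K)$.\qed

\subsection{Proof of Lemma~\ref{lem:lp}}

In a complete plan, every step of a non-seed adds exactly one attribute. A
\emph{role} consists of a color and either the mark ``seed'' or an ordering of
the attributes with one rule for each step. That rule must produce the
attribute of the step, and it must apply to the color and to the attributes
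held before the step. Every agent in a complete plan can be given a role by
choosing rules that witness condition~1.

The \emph{type} of an ordered pair $(v,w)$ of neighbors consists of their two
roles, the kind of their tie as seen from $v$, and their shuffle with $v$ as
$\mathsf a$. There are finitely many possible types $p$. Reversing the pair
gives a type $\bar p$, and $\bar p\ne p$ because the first letter of the
shuffle changes.

Fix a non-seed role $\rho$, a step $j$, and a condition of the rule for that
step, with threshold $\theta$. A type $p$ with first role $\rho$ determines
whether $w$ is eligible, and whether $w$ qualifies at step $j$ of $v$. Let
$y_p$ and $x_p$ be the indicators of these two events. Our linear program has
variables $z_p\ge0$ and the constraints
\[
\sum_pz_p=1,\qquad z_p=z_{\bar p},\qquad
\sum_{p\text{ with first role }\rho}(x_p-\theta y_p)\,z_p\ge0,
\]
with one inequality for each choice of $\rho$, $j$ and condition. It minimizes
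the sum of the $z_p$ over the types whose first role is a seed.

Given a complete plan, let $z_p$ be the fraction of ordered pairs of neighbors
that have type $p$. Each inequality follows by summing the corresponding
tipping condition over the agents of role $\rho$. The objective is the seed
share. In particular the program is feasible, since all agents may be seeds.

Conversely, take a rational optimal solution and scale it to integers $n_p$.
Put $M=\sum_pn_p$. Create agents $(\rho,x)$, where $x$ is a residue modulo
$2M+1$ and $\rho$ is the first role of some type with $n_p>0$. From each pair
$\{p,\bar p\}$ choose one type $p$, say with roles $\rho,\rho'$. Reserve $n_p$
shifts in $[M]$ for it, with no shift reserved twice. For each of its shifts
$s$ and each $x$, join $(\rho,x)$ to $(\rho',x+s)$ by a tie of type $p$.

The shifts are distinct and nonzero, and no two sum to zero modulo $2M+1$, so
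the graph is simple. Each agent of role $\rho$ has exactly $n_p$ ties of type
$p$, for every $p$ with first role $\rho$. The inequalities therefore give
condition~1 at every agent, and condition~2 is automatic. This is a complete
plan whose seed share is the optimal value.\qed

\subsection{Proof of Lemma~\ref{lem:extract}}

Write $d=d_k$. Let $v$ be a non-seed of color $\gamma$. Since $v$ adopts, at
least a $1/d$ fraction of its neighbors have each of the $d$ other colors. So
exactly $\deg(v)/d$ neighbors have each such color. Its rule for $j$ therefore
requires \emph{every} neighbor, of color $\gamma'$ say, to hold the attributes
$1,\dots,e(\gamma,j,\gamma')$.

Let $t_j(v)\in[T]$ be the time at which $v$ adopts $j$. The conditions for $j$
imply those for $j-1$, so $t_1(v)\le\dots\le t_k(v)$. Put
\[
\tau_j(v)=k\,(t_j(v)-1)+j .
\]
This is a strictly increasing tuple in $[kT]$, and $t_l(w)<t_j(v)$ implies
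$\tau_l(w)<\tau_j(v)$. Suppose that $v$ and $w$ are adjacent non-seeds with
colors $\gamma$ and $\gamma+i$, where $i\in[m]$. Each step of either agent
occurs strictly after the steps of the other that precede it in $\pi_i$. Hence
$(\tau(v),\tau(w))$ realizes $\pi_i$.

Let $\Omega$ contain $\deg(v)/d$ copies of each non-seed $v$, each with the
tuple $\tau(v)$. Then $|\Omega|\ge(1-\eps)2|E|/d$. Fix $i\in[m]$. For each
non-seed $v$ of color $\gamma$, put its copies in bijection with its ties to
color $\gamma+i$, and also in bijection with its ties to color $\gamma-i$. A
tie between non-seeds of colors $\gamma$ and $\gamma+i$ then sends one copy of
the first to one copy of the second. This defines a partial injection of
$\Omega$ that realizes $\pi_i$. It is undefined only at copies whose tie leads
to a seed, and there are at most $2|E|\eps$ of these. The error is at most
$d\eps/(1-\eps)\le2d\eps$.\qed

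\subsection{Proof of Theorem~\ref{thm:main}}

(a) Take the plan given by Lemma~\ref{lem:lp}. Let $s$ be its seed share and
$d$ its maximum degree. Every complete set yields a complete plan with the same
seeds, so $s\le\sigma_P$. Apply Lemma~\ref{lem:lift} with a clock of error
$\eps/d$ from Theorem~\ref{thm:clock}(a). Covers preserve degrees, so the
lifted seeds together with $Z$ have share at most $s+\eps$. They are complete
by time $D_k(Cd/\eps)$. As $\eps$ is arbitrary, $\sigma_P=s$. This proves all
the assertions.

(b) Choose a network of maximum degree at most $d$ with a complete set of share
at most $\sigma_P+\eps/2$. Apply Lemma~\ref{lem:lift} to its plan, with a clock
of error $\eps/(2d)$.

(c) Take the complete graph with one agent of each color. Put $S^j(v)=[j]$, and
give each tie the shuffle assigned to its two colors. This is a complete plan
for $P_k$ with no seeds, so $\sigma_{P_k}=0$ by the proof of~(a).

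Now let a complete set have share at most $\eps$, and let $T$ be the first time
by which it is complete. For small $\eps$, Lemma~\ref{lem:extract} and
Theorem~\ref{thm:clock}(b) give $kT\ge D_k(c/(2d_k\eps))$. Some attribute is
adopted at each of the $T$ steps, so $T\le k|V|$. Decreasing the constant $c$
absorbs the factors $k$ and $2d_k$.\qed

\subsection{Proof of Theorem~\ref{thm:growth}}

(a) The networks are covers of one fixed network, and their matchings are the
permutations of the clock. It is enough to bound the number of points of
$\Omega$ reachable from one point in $r$ steps, using these permutations and
their inverses. Extend the maps in the proof of Theorem~\ref{thm:clock}(a) to
permutations by reading each coordinate cyclically.

For $k=1$, at most $2r+1$ points are reachable. For $k=2$, start from
$(x_0,\ell_0)$. During $r$ steps, the second coordinate always has the form
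$\ell_0+u+hL$ with $|u|\le2r$ and $|h|\le r$, and $u$ determines $h$. So it
takes $O(r)$ values. Each step changes the first coordinate by $\pm1$ or by
$\pm(\ell+2)$, where $\ell$ is the current second coordinate. Modulo $L^2$, the
first coordinate is therefore $x_0+\alpha\ell_0+\beta L+\kappa$, where
$\alpha,\beta,\kappa$ are integers with $|\alpha|\le r$, $|\beta|\le r^2$ and
$|\kappa|\le r(2r+2)$. This leaves $O(r^6)$ points.

(b) Use the clock in the proof of Lemma~\ref{lem:extract}, which has error
$\delta=2d_k\eps$. Let $\varphi_1$ and $\varphi_2$ be permutations extending
the partial injections for $\mathsf a\,\mathsf b^k\,\mathsf a^{k-1}$ and
$\mathsf{aa}\,\mathsf b^k\,\mathsf a^{k-2}$. Call a step \emph{good} if it
belongs to the partial injection. A good step of $\varphi_i$ moves from an
agent $v$ to a neighbor whose whole tuple lies strictly between $\tau_i(v)$ and
$\tau_{i+1}(v)$.

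Fix a sequence in $\{1,2\}^r$ and apply the corresponding permutations to a
uniformly random point. Each intermediate point is uniform, so all steps are
good with probability at least $1-r\delta\ge1/2$. Hence, from some starting
point, at least $2^{r-1}$ sequences have only good steps. Two such sequences
enter disjoint time intervals at the first place where they differ, and they
stay inside those intervals. So they end at different agents. All these agents
are within distance $r$ of the starting agent.\qed

\subsection{Proof of Theorem~\ref{thm:mass}}

The idea is to let $q$ agents who hold all attributes create one new seed.
There are two colors, \emph{ordinary} and \emph{relay}. The labels of ties are
the shuffles $\pi_1,\dots,\pi_m$ and one more label, \emph{support}. On a tie
labeled by a shuffle, the tail is $\mathsf a$ and the head is $\mathsf b$. An
agent can adopt only if it is the head of exactly one tie, and the tail of
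exactly one tie, with each label $\pi_i$. Subject to this, the program is as
follows.
\begin{itemize}
\item An ordinary agent with at most one outgoing support tie adopts $j$ when
the following holds on each of its ties labeled by a shuffle. The neighbor
holds $[e]$, where $e$ is the number of the neighbor's letters before the
agent's $j$th letter.
\item A relay adopts all attributes when at least $q$ of its incoming support
ties come from ordinary agents that hold all attributes.
\end{itemize}
This program is monotone.

\smallskip
(a) Take the plan on the complete graph from the proof of
Theorem~\ref{thm:main}(c). Make its agents ordinary, and direct and label each
tie according to its shuffle. This is a complete plan for the present program,
with no seeds. Apply Lemma~\ref{lem:lift} with a clock of error
$1/(d_k(q+1))$. We obtain a $d_k$-regular network $H$ with $h=D_k(O(q))$ agents
and a complete set $Z$ with $|Z|\le h/(q+1)$. Recolor the agents of $Z$ as
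relays. This does not affect the rules of the other agents, of which there are
at least $q|Z|$.

Now take any number of copies of $H$ in a row. Give each relay outside the
first copy $q$ support ties from ordinary agents of the previous copy, using
each ordinary agent at most once. Seed the set $Z$ of the first copy. When all
agents of one copy hold all attributes, the relays of the next copy adopt all
attributes, and then the rest of that copy follows. So the seed is complete.
Its total degree is at most $d_kh\le D_k(Cq)$, and the maximum degree is at
most $d_k+q$.

\smallskip
(b) List the adoptions of non-seeds by time, ordering simultaneous ones by the
number of the attribute. At a given point of the list, say that a non-seed has
\emph{started} if it has adopted some attribute, and has \emph{finished} if it
has adopted all of them. Let $n$ be the number of finished ordinary non-seeds,
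and suppose that $n\le qz$.

At most $n+z$ support ties leave these agents and the seeds. So at most
$(n+z)/q\le2z$ non-seed relays have started. Every started ordinary non-seed is
the head of a tie labeled $\mathsf a^k\mathsf b^k$ whose tail is a seed or has
finished. There are at most $n+2z+z$ such ties. So at most $3z$ ordinary
non-seeds have started without finishing. There are at most $z$ seeds. The
seeds and the started agents together therefore number at most
$n+6z\le(q+6)z$.

Suppose that more than $(q+6)z$ agents eventually hold an attribute. Then $n$
eventually exceeds $qz$, so $n=qz$ at some point of the list. Let $\Omega$ be
the set of finished ordinary non-seeds at that point. Let $\tau_j(v)$ be the
rank of the adoption of $j$ by $v$ among the $kn$ adoptions of these agents. As
in the proof of Lemma~\ref{lem:extract}, each tuple is increasing, and the ends
of a tie labeled $\pi_i$ inside $\Omega$ realize $\pi_i$. For each $i$, these
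ties form a partial injection of $\Omega$.

Each agent of $\Omega$ is the head of one tie labeled $\pi_i$. Since $\pi_i$
begins with $\mathsf a$, the tail of that tie is a seed or has started. Among
these ties, at most $z$ come from seeds, at most $2z$ from other relays, and at
most $3z$ from unfinished ordinary non-seeds. All the rest lie inside $\Omega$.
So we have a $(k,6/q)$-clock of length $kqz$. For large $q$,
Theorem~\ref{thm:clock}(b) gives $kqz\ge D_k(c'q)$ for some $c'=c'(k)>0$. Since
$k\ge3$, this implies $z\ge D_k(c'q/2)$ for large $q$. Taking $c=c'/2$
proves~(b).\qed

\end{document}
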